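# No Fixed Order of Inverse Regression Is Exhaustive for Polynomial Regression with Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order methods for sufficient dimension reduction, such as sliced average variance estimation (SAVE) and directional regression (DR), are usually analyzed under a coverage condition: their target is the whole central subspace. We show that this condition can fail when the predictors are standard normal and the regression function is a polynomial, and that no fixed number of additional moments restores it. For every $k$, we construct a polynomial regression in which the inverse moments up to order $k$ span an arbitrarily small fraction of the central subspace and explain an arbitrarily small fraction of the signal variance. For $k\le4$, order $k$ covers all polynomials of degree at most $D$ if and only if $D\le k$. We also show that a polynomial in one index and a vector of unobserved normal errors can have any positive even generative exponent. With arbitrary random coefficients of finite variance, the largest exponent at degree $D$ is exactly $2D$. Consequently, for low-degree polynomial tests, no fixed power of the sparsity level is a sufficient sample size across these single-index models.

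**Keywords:** Central Subspace; Coverage Condition; Generative Exponent; Inverse Moments; Sliced Average Variance Estimation.

## 1 Introduction

Sufficient dimension reduction (SDR; Cook, 1998) replaces a predictor $\mathbf X\in\mathbb R^p$ by a projection that retains its information about a response $Y$. Its target is the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp\mathbf X\mid\mathbf P_{\mathcal S}\mathbf X$. Inverse regression estimates this subspace from the moments of $\mathbf X$ given $Y$. For normal predictors, the moments up to order $k$ determine a subspace $\mathcal S_k$, defined in Section 2, and

$$\mathcal S_1\subseteq\mathcal S_2\subseteq\mathcal S_3\subseteq\cdots\subseteq\mathcal S_{Y|\mathbf X}.\tag{1}$$

Sliced inverse regression (SIR; Li, 1991) targets $\mathcal S_1$, which misses symmetric effects. SAVE (Cook and Weisberg, 1991) and DR (Li and Wang, 2007) target $\mathcal S_2$. The third-moment method of Yin and Cook (2003) works within $\mathcal S_3$.

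The reason to move up the chain (1) is the hope of reaching its end. The equality $\mathcal S_2=\mathcal S_{Y|\mathbf X}$ is called coverage. It holds in the quadratic discriminant model (Cook and Yin, 2001), and Li and Wang (2007) derived it from a nondegeneracy condition on the inverse moments. Zeng, Zhang and Hao (n.d.), hereafter ZZH, assume coverage and develop sparse SAVE and DR estimators. With $s$ active predictors, their estimators require a sample size of order $s^2\log p$. They also propose a third-order extension. Two questions follow. Is coverage automatic for the regression functions in ordinary use? If not, does some fixed higher order suffice?

Failures are known for special links. Glaws et al. (2020) gave a radial link that SAVE misses, and Damian et al. (2024) constructed smooth single-index links that escape any given number of inverse moments. For polynomials, the known results are positive. A nonconstant polynomial of one normal index is always detected at order two. Chen and Meka (2020) learn polynomials of several indices by repeating a second-order step, each time conditioning on the directions already found; see also Damian et al. (2025). These results do not say whether an ordinary inverse regression, which conditions on $Y$ alone, covers the central subspace.

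We answer both questions in the negative for polynomial links and standard normal predictors. A first example is

$$Y=(X_1^2-X_2^2-X_3^2-X_4^2)^2+\varepsilon.\tag{2}$$

Here SIR, SAVE, DR and the third-moment method all omit $X_1$ at the population level, for every slicing and every independent error. Our main result, Theorem 3, gives a polynomial with this behavior at every order $k$. The omitted part can be almost all of the central subspace. The proof constructs polynomials of normal variables that satisfy any prescribed number of exact conditional moment identities (Theorem 2).

The failure also has a computational side. Suppose the last three variables in (2) are unobserved and the first is an $s$-sparse index. Then low-degree tests need about $s^4$ observations when $p\ge s^2$. Other polynomials raise this exponent without bound.

### 1.1 Notation and organization of the paper

Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$, so that $e^{\mu z-\mu^2/2}=\sum_j\mathrm{He}_j(z)\mu^j/j!$. For a multi-index $\alpha$, put $\mathrm{He}_\alpha(\mathbf x)=\prod_l\mathrm{He}_{\alpha_l}(x_l)$. The Hermite tensor is $\mathbf H_j=(-1)^j\phi^{-1}\nabla^j\phi$, where $\phi$ is the standard normal density. We write $\partial_{\mathbf u}$ for a directional derivative, $\|\cdot\|$ for the Euclidean norm, and $(a)_h=a(a+1)\cdots(a+h-1)$. The symbol $\Gamma_a$ denotes a gamma variable with shape $a$ and unit scale.

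Section 2 defines $\mathcal S_k$ and settles the orders $k\le4$. Section 3 presents the construction, and Section 4 states the main theorems. Section 5 treats general errors and sample size, and Section 6 lists open problems. All proofs are in the Supplementary Materials, which follow the references.

## 2 Population model and inverse moments

### 2.1 Inverse moment subspaces

Throughout, $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$. Other nonsingular covariances reduce to this case by a linear change of variables. Call $\mathbf u\in\mathbb R^p$ *invisible to order $k$* if

$$\mathrm E\{\mathbf H_j(\mathbf X)\mid Y\}[\mathbf u,\cdot,\ldots,\cdot]=\mathbf 0\quad\text{almost surely},\qquad j=1,\ldots,k.$$

Let $\mathcal S_k$ be the orthogonal complement of the invisible vectors. For a coordinate, say $X_1$, invisibility means that

$$\mathrm E\{\mathrm{He}_j(X_1)\,q(X_2,\ldots,X_p)\mid Y\}=0\tag{3}$$

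for all $j\ge1$ and all polynomials $q$ with $j+\deg q\le k$. Equivalently, replacing $X_1$ by an independent normal variable changes no inverse moment of order at most $k$.

The space $\mathcal S_2$ is the span of $\mathrm{Cov}(\mathbf X\mid Y)-\mathbf I_p$, which is $\mathcal S_{\rm II}$ in ZZH. Indeed, if this matrix annihilates $\mathbf u$, the law of total variance gives $\mathrm E(\mathbf u^\top\mathbf X\mid Y)=0$, so $\mathbf u$ is invisible to order two. The converse is immediate. Slicing $Y$, transforming it, or adding independent noise can only shrink $\mathcal S_k$.

We study the model

$$Y=f(\mathbf X)+\varepsilon,\qquad f\text{ a real polynomial},\quad\varepsilon\perp\!\!\!\perp\mathbf X.\tag{4}$$

The law of $\varepsilon$ is arbitrary and may be degenerate. The conditional law of $Y$ determines $f(\mathbf X)$, so $\mathcal S_{Y|\mathbf X}=\{\mathbf u:\partial_{\mathbf u}f\equiv0\}^\perp$.

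### 2.2 Polynomials of low degree

Let $Q=X_1^2-X_2^2-X_3^2-X_4^2$, and define

$$f_1=X_1^2,\qquad f_2=X_5Q,\qquad f_3=Q^2,\qquad f_4=X_{13}\Big\{Q^2-4\Big(\sum_{l=5}^{9}X_l^2\Big)\Big(\sum_{l=10}^{12}X_l^2\Big)\Big\}.$$

**Theorem 1.** *Consider model (4).*

*(i) If $\deg f\le k$, then $\mathcal S_k=\mathcal S_{Y|\mathbf X}$.*

*(ii) For $k=1,2,3,4$, the polynomial $f_k$ has degree $k+1$ and depends on $X_1$, but $X_1$ is invisible to order $k$ when $f=f_k$.*

Thus the population SAVE and DR subspaces, without slicing, cover every quadratic regression but fail for a cubic. The source of the examples is the identity $\mathrm E(X_1^2\mid Q^2)=1$. Large values of $Q^2$ raise the conditional mean of $\|\mathbf X\|^2$, but the entire increase falls on $X_2,X_3,X_4$.

## 3 Construction of the links

### 3.1 Tilted cumulants

An identity such as (3) places infinitely many constraints on finitely many coefficients. We make it finite by working with polynomials for which certain ratios of Mellin transforms are rational functions.

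A *form* is a nonzero, nonnegative, homogeneous polynomial $F(z,\mathbf w)$ with one distinguished variable $z$. The dimension of $\mathbf w$ may vary from one form to another. For standard normal $(Z,\mathbf W)$ and $\lambda\ge0$, let $\mathrm E_\lambda$ denote expectation after reweighting by $F(Z,\mathbf W)^\lambda$. Define

$$r_j(\lambda)=\mathrm E_\lambda\mathrm{He}_j(Z)=\frac{\mathrm E\{\mathrm{He}_j(Z)F^\lambda\}}{\mathrm EF^\lambda},\qquad\sum_{j\ge1}\kappa_j(\lambda)\frac{\mu^j}{j!}=\log\sum_{j\ge0}r_j(\lambda)\frac{\mu^j}{j!}.$$

The $\kappa_j$ are the cumulants of $Z$ under the tilted law, minus those of $N(0,1)$. We write $\kappa_j^F$ when the form needs to be named.

Fix an even integer $K\ge2$. A form is *rational* if, for $j\le K$, the function $r_j$ vanishes for odd $j$ and is rational in $\lambda$ for even $j$. It is *regular* if these functions are also bounded on $[0,\infty)$. Since $\kappa_j(0)=0$, for a regular form the function

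$$\bar\kappa_j(\lambda)=\kappa_j(\lambda)(1+\lambda)/\lambda$$

is rational and finite on the compact interval $[0,\infty]$. The difference $\kappa_j-r_j$ is a sum of products of at least two lower-order $r$'s. Hence

$$\bar\kappa_j(0)=r_j'(0).\tag{5}$$

A form has *order at least $i$* if $\kappa_j\equiv0$ for $1\le j<i$. Equivalently, $r_j\equiv0$ for these $j$. In that case $\kappa_i=r_i$.

### 3.2 Operations and starting forms

**Lemma 1.** *The following operations take forms to forms.*

*(a) Power. For an integer $M\ge1$, the form $F^M$ has cumulants $\kappa_j^F(M\lambda)$.*

*(b) Product. Given forms $F_1,\ldots,F_m$ and weights $a_1,\ldots,a_m>0$, there is a form with $\kappa_j=\|\mathbf a\|^{-j}\sum_la_l^j\kappa_j^{F_l}$ for all $j$.*

*(c) Thinning. Given $F$, an integer $\alpha\ge1$, and a nonzero polynomial $\varphi$ that is nonnegative on $[0,1]$, there is a form with $r_j=m_jr_j^F$ for all $j$, where*

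$$m_j(\lambda)=\frac{\int_0^1b^{\alpha+j-1}\varphi(b)^\lambda\,db}{\int_0^1b^{\alpha-1}\varphi(b)^\lambda\,db}.$$

Products add cumulants, and thinning multiplies the leading cumulant by a positive function of $\lambda$. Neither operation changes a sign, so cancellation requires starting forms of both signs. It suffices to have them at the two ends of $[0,\infty]$.

**Lemma 2.** *For every even $j$ with $2\le j\le K$, every $e\in\{0,\infty\}$ and every $\sigma\in\{-1,1\}$, some regular form satisfies $\sigma\bar\kappa_j(e)>0$.*

All these starting forms are thinnings of $z^2$ or of $(z^2-\|\mathbf w\|^2)^2$, with $\mathbf w$ of odd dimension.

### 3.3 Comparison with existing literature

The smooth links of Damian et al. (2024) come from an infinite-dimensional class, in which the level sets can be adjusted to meet the constraints. A polynomial approximation to such a link need not retain exact invisibility. In one variable it cannot, since every nonconstant polynomial is detected at order two. Our construction uses auxiliary normal variables and cancels rational functions exactly.

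Troiani et al. (2024) and Damian et al. (2025) organize multi-index learning into successive conditioning steps. For polynomials, steps of order two suffice. Theorem 3 shows that these steps cannot be replaced by a single step of any fixed order.

The proofs use several classical tools: beta–gamma independence, the positivity theorem of Pólya (1928), and the existence of zeros of real nontrivial irreducible characters. Section S.4 also uses the secret-sharing idea of writing a random group element as a product of independent ones.

## 4 Theoretical properties

Let $Z\sim N(0,1)$. Following Damian et al. (2024), the *generative exponent* of $(Z,Y)$ is the least $j\ge1$ for which $\mathrm E\{\mathrm{He}_j(Z)\mid Y\}$ is not almost surely zero. In a single-index model with $Z=\boldsymbol\beta^\top\mathbf X$, it is the least $k$ with $\mathcal S_k\ne\{\mathbf 0\}$.

**Theorem 2 (Polynomials with normal errors).** *For every even $K\ge2$, there is a form $F$ such that $(Z,F(Z,\mathbf W))$ has generative exponent exactly $K$, where $\mathbf W$ is a standard normal vector independent of $Z$.*

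The model $Y=F(\boldsymbol\beta^\top\mathbf X,\mathbf W)$ has normal predictors, normal errors and a polynomial link. Nevertheless, all its inverse moments of order below $K$ equal those of a response independent of $\mathbf X$. For $K=4$, one may take $Y=(Z^2-\|\mathbf W\|^2)^2$ with $\mathbf W\in\mathbb R^3$.

The proof removes one cumulant at a time. At order $i$, Pólya's theorem supplies multipliers that cancel a positive rational cumulant against a negative one. The correcting form is split into many copies with small weights, so that it hardly affects the higher cumulants.

In Theorem 2 the vector $\mathbf W$ is unobserved. If it is included among the predictors, mixed moments of $Z$ and $\mathbf W$ may reveal $Z$. The next theorem removes those as well.

**Theorem 3 (Failure of coverage at every order).** *For every $k\ge1$ and $\eta\in(0,1)$, there are an integer $p$ and a nonconstant polynomial $f$ on $\mathbb R^p$ such that, in model (4) with any error law,*

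$$\dim\mathcal S_k\le\eta\dim\mathcal S_{Y|\mathbf X},\qquad\mathrm{Var}\big[\mathrm E\{f(\mathbf X)\mid\mathbf P_{\mathcal S_k}\mathbf X\}\big]\le\eta\,\mathrm{Var}\{f(\mathbf X)\}.$$

The linearity and constant variance conditions hold exactly here, because $\mathbf X$ is normal. The failure occurs in the population, so neither more observations nor more slices remove it. Irrelevant predictors can be appended to make the model sparse in any larger dimension.

The invisible directions in the proof are coordinates. A procedure that consistently selects the support of $\mathcal S_k$ therefore discards relevant variables. This does not contradict the theorems of ZZH, which assume coverage. It shows that the assumption cannot be derived from normality and a polynomial link, for SAVE or for any fixed-order extension. Methods that use the whole conditional law, such as that of Zhu and Zeng (2006), are outside the scope of the theorem.

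## 5 Extensions: general errors and sample size

Theorem 2 gives no useful bound on the degree. If the errors need not be normal, the relation between degree and order can be found exactly.

**Theorem 4.** *Let $Y=\sum_{l=0}^DA_lZ^l$, where the coefficients have finite variances and are jointly independent of $Z\sim N(0,1)$. Suppose $A_1,\ldots,A_D$ are not all almost surely zero. Then the generative exponent is at most $2D$. For every $D\ge1$, it equals $2D$ for some law of the coefficients.*

We next translate exponents into sample sizes. Let $\boldsymbol\beta$ be uniform over the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Under $\mathbb P$, draw $\boldsymbol\beta$ and then $n$ independent pairs $(\mathbf X_i,Y_i)$ from a given single-index model. Under $\mathbb Q$, the pairs have the same marginals, but $Y_i$ is independent of $\mathbf X_i$.

**Proposition 1.** *Suppose the model has generative exponent $K$, $p\ge s^2$, and $n\le\{s/(4\Delta)\}^K$. Let $T$ be a polynomial of total degree at most $\Delta$ in $\mathbf X_1,\ldots,\mathbf X_n$, whose coefficients are square-integrable functions of $Y_1,\ldots,Y_n$. Then*

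$$(\mathrm E_{\mathbb P}T-\mathrm E_{\mathbb Q}T)^2\le2n(2\Delta/s)^K\,\mathrm{Var}_{\mathbb Q}(T).$$

This is the standard low-degree calculation (Kunisky et al., 2019; Damian et al., 2024). A statistical query counterpart for sparse indices is in Chen et al. (2025). The new point is that it applies to polynomial models with arbitrarily large $K$.

Take $\Delta$ polylogarithmic in $p$ and $p$ polynomial in $s$. For the models of Theorem 2, such statistics cannot separate the two hypotheses when $n\le s^{K-\delta}$, for any fixed $\delta>0$. Theorem 4 gives the exponent $2D$ at degree $D$. The bound concerns this class of statistics, not all polynomial-time algorithms.

## 6 Discussion

For polynomial regression with normal predictors, an order equal to the degree always gives coverage, and no order chosen independently of the degree does. The examples are specially constructed, and we do not claim that failure is typical. They show that a guarantee for all polynomial links requires a growing order or a different method, such as repeated conditioning.

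Two problems remain open. First, Theorem 1 identifies $k+1$ as the smallest degree at which order $k$ fails only for $k\le4$. We do not know whether this holds for all $k$. Second, we do not know whether a fixed number of conditioning rounds suffices for every polynomial.

## References

Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. In *Conference on Learning Theory*, PMLR 125.

Chen, S., Wu, B., Lu, M., Yang, Z., and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. In *International Conference on Learning Representations*. arXiv:2606.15219.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86:328–332.

Cook, R. D. and Yin, X. (2001). Dimension reduction and visualization in discriminant analysis. *Australian & New Zealand Journal of Statistics*, 43:147–199.

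Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Glaws, A., Constantine, P. G., and Cook, R. D. (2020). Inverse regression for ridge recovery: A data-driven approach for parameter reduction in computer experiments. *Statistics and Computing*, 30:237–253.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *Journal of the American Statistical Association*, 102:997–1008.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

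Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73:141–145.

Rudin, W. (1980). *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B., and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

Yin, X. and Cook, R. D. (2003). Estimating central subspaces via inverse third moments. *Biometrika*, 90:113–125.

Zeng, J., Zhang, X., and Hao, N. (n.d.). Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association*, 101:1638–1651.

## Supplementary Materials

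We use three elementary facts.

**(F1)** If $\|\boldsymbol\theta\|=1$, then $\mathrm E\{\mathrm{He}_\alpha(\mathbf X)\mid\boldsymbol\theta^\top\mathbf X\}=\boldsymbol\theta^\alpha\mathrm{He}_{|\alpha|}(\boldsymbol\theta^\top\mathbf X)$.

**(F2)** With $\mathrm i=\sqrt{-1}$, we have $\mathrm E\{\mathrm{He}_{2h}(Z)e^{\mathrm itZ^2/2}\}=(2h-1)!!\,(\mathrm it)^h(1-\mathrm it)^{-h-1/2}$.

**(F3)** Let $f$ and $h$ be polynomials in $\mathbf X$, with $f$ nonnegative and nonzero. Then $\mathrm E(h\mid f)=0$ if and only if $\mathrm E(hf^\lambda)=0$ for all $\lambda\ge0$.

The first two follow from the Hermite generating function. For (F3), note that $f>0$ almost surely. The function $\mathrm E(hf^\lambda)$ is analytic for $\mathrm{Re}\,\lambda>0$ and continuous up to the imaginary axis. If it vanishes for positive $\lambda$, it vanishes on that axis, and Fourier uniqueness gives $\mathrm E(h\mid\log f)=0$. The converse is clear.

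### S.1 Proof of Theorem 1

(i) Let $\mathbf u$ be invisible to order $k$, and let $h$ be an entry of $\mathbf H_j[\mathbf u,\cdot,\ldots,\cdot]$ with $j\le k$. Then $\mathrm E(he^{\mathrm itf})\,\mathrm Ee^{\mathrm it\varepsilon}=0$. The second factor is nonzero near $t=0$, so differentiating the first gives $\mathrm E(hf)=0$.

Gaussian integration by parts now gives $\mathrm E(\partial_{\mathbf u}f\cdot\mathbf H_{j-1})=\mathbf 0$ for $j\le k$. Since $\deg\partial_{\mathbf u}f\le k-1$, we get $\partial_{\mathbf u}f\equiv0$. Conversely, if $\partial_{\mathbf u}f\equiv0$, then $\mathbf u^\top\mathbf X$ is independent of $Y$ and the orthogonal components of $\mathbf X$ jointly. Hence $\mathbf u$ is invisible.

(ii) Each $f_k$ is even in each of $X_1,\ldots,X_4$. Hermite products that are odd in one of these variables therefore have zero conditional mean. This settles $f_1$.

Put $G=Q/2$. By (F2),

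$$\mathrm E\{\mathrm{He}_{2a}(X_1)\mathrm{He}_{2b}(X_2)e^{\mathrm itG}\}=c_{ab}(\mathrm it)^{a+b}(1-\mathrm it)^{-a-1/2}(1+\mathrm it)^{-b-3/2}\tag{S1}$$

for a real constant $c_{ab}$. For $(a,b)=(1,0)$, the right side is purely imaginary. Thus $\mathrm E\{\mathrm{He}_2(X_1)\cos tG\}=0$ for all $t$, which means

$$\mathrm E\{\mathrm{He}_2(X_1)\mid Q^2\}=0.\tag{S2}$$

This settles $f_3$. It also settles $f_2$, because the law of $X_5Q$ given $X_1,\ldots,X_4$ depends only on $Q^2$.

For $f_4$, identity (S2) handles $\mathrm{He}_2(X_1)$ times any function of $X_5,X_6,\ldots$. By symmetry, only $h=\mathrm{He}_4(X_1)$ and $h=\mathrm{He}_2(X_1)\mathrm{He}_2(X_2)$ remain. In both cases the real part of (S1) is a constant multiple of $t^2(1+t^2)^{-5/2}$.

Let $V\sim\chi_5^2$, $V'\sim\chi_3^2$ and $N\sim N(0,1)$ be independent. The characteristic function of $\sqrt VN$ is $(1+t^2)^{-5/2}$. Hence, for bounded $\psi$ with two bounded continuous derivatives, and a constant $c$,

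$$\mathrm E\{h\psi(G^2)\}=c\,\mathrm E\Big[\frac{d^2}{dx^2}\psi(x^2)\Big|_{x=\sqrt VN}\Big]=2c\,\mathrm E\{N^2\psi'(VN^2)\}=2c\,\mathrm E\psi'(VV').$$

The middle equality is Gaussian integration by parts given $V$. The last holds because size-biasing $\chi_1^2$ gives $\chi_3^2$.

Now $f_4=4X_{13}(G^2-T)$, where $T$ has the law of $VV'$. Take $\psi(y)=\mathrm E\cos\{t(y-T)\}$. Then $\mathrm E\psi'(VV')=0$, since the difference of two independent copies of $T$ is symmetric. So $\mathrm E(h\mid|G^2-T|)=0$. The symmetry of $X_{13}$ gives $\mathrm E(h\mid f_4)=0$. ∎

### S.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Part (a) is immediate.

For (b), normalize so that $\|\mathbf a\|=1$, and choose an orthogonal matrix $\mathbf O$ with first column $\mathbf a$. Put $(z_1,\ldots,z_m)^\top=\mathbf O(z,g_2,\ldots,g_m)^\top$, and let $F=\prod_lF_l(z_l,\mathbf w_l)$ with disjoint auxiliary variables. The pairs $(Z_l,\mathbf W_l)$ are independent under the tilted law, and $Z=\sum_la_lZ_l$. So their cumulants add as stated.

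For (c), introduce independent standard normal variables $\mathbf v\in\mathbb R^{2\alpha}$, $\mathbf y\in\mathbb R^2$, $g\in\mathbb R$ and $\mathbf G\in\mathbb R^{2\alpha\times2}$. Set

$$S=\|\mathbf v\|^2+\|\mathbf y\|^2,\qquad B=\frac{\|\mathbf v\|^2}{S},\qquad Z'=\frac{\|\mathbf v\|^2Z+\|\mathbf y\|^2g+\sqrt2\,\mathbf v^\top\mathbf G\mathbf y}{S}.$$

Then $\widetilde F=S^{\deg F+\deg\varphi}\varphi(B)F(Z',\mathbf W)$ is a form.

Given $(\mathbf v,\mathbf y)$, the variables $Z$ and $Z'$ are jointly normal with unit variances and correlation $B$. By (F1), the conditional mean of $\mathrm{He}_j(Z)$ given $(Z',\mathbf W,\mathbf v,\mathbf y)$ is $B^j\mathrm{He}_j(Z')$. Also $S$, $B$ and $(Z',\mathbf W)$ are independent, and $B\sim\mathrm{Beta}(\alpha,1)$. The formula follows. ∎

**Proof of Lemma 2.** Write $j=2h$. We use two thinnings.

- Thinning $\mathsf A_N$ has $\alpha=2N$ and $\varphi=(1-b^2)^N$. It gives $m_{2l}=(N)_l/(N+1+N\lambda)_l$.
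- Thinning $\mathsf B$ has $\alpha=1$ and $\varphi=1$. It gives $m_l=1/(l+1)$.

For a form of degree $D$ in $m$ variables, the tilted law of $Z^2+\|\mathbf W\|^2$ is $\chi^2_{m+D\lambda}$. So $r_{2l}=O(\lambda^l)$. Thus $\mathsf A_N$ turns any rational form into a regular one, and it preserves the sign of $r_j'(0)$.

*Step 1: a family of rational forms.* For an integer $L\ge0$, let $F_L=(z^2-\|\mathbf w\|^2)^2/4$ with $\mathbf w\in\mathbb R^{2L+1}$. Size-biasing gives

$$\mathrm E(Z^{2l}F_L^\lambda)=(2l-1)!!\;\mathrm E|\Gamma_{l+1/2}-\Gamma_{L+1/2}|^{2\lambda},$$

with independent gamma variables.

Suppose $b-a=\nu$ is a nonnegative integer. The symmetrized law of $\Gamma_a-\Gamma_b$ has characteristic function

$$\frac{\mathrm{Re}(1-\mathrm it)^\nu}{(1+t^2)^b}=\sum_{0\le q\le\nu/2}c_{\nu q}(1+t^2)^{q-b},\qquad c_{\nu0}=2^{\nu-1}\ \text{ for }\nu\ge1.$$

The function $(1+t^2)^{-c}$ is the characteristic function of $\sqrt{2\Gamma_c}\,Z$, with independent factors. Therefore

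$$\mathrm E|\Gamma_a-\Gamma_b|^{2\lambda}=\mathrm E|\sqrt2Z|^{2\lambda}\sum_qc_{\nu q}\frac{\Gamma(b-q+\lambda)}{\Gamma(b-q)}.\tag{S3}$$

The left side is symmetric in $a$ and $b$. For $a,b\in\{1/2,3/2,\ldots\}$, the sum in (S3) is $\Gamma(\lambda+1/2)$ times a polynomial in $\lambda$. Since $F_L$ is even in $z$, it is rational.

*Step 2: $e=\infty$.* For $F=z^2$, the function $r_{2l}$ is a polynomial with leading term $(2\lambda)^l$. After $\mathsf A_N$, we have $r_{2l}(\infty)=2^l(N)_l/N^l$, which tends to $2^l$ as $N\to\infty$. So $\kappa_{2h}(\infty)$ tends to the $2h$-th derivative of $\log\cosh(\sqrt2\mu)$ at zero. That derivative has sign $(-1)^{h-1}$.

For the other sign, take $F_L$ with $L>K/2$. The term $q=0$ dominates (S3) as $\lambda\to\infty$, so

$$\mathrm E_\lambda Z^{2l}\longrightarrow(2l-1)!!\,2^{-l},\qquad l\le K/2.$$

These are the moments of $N(0,1/2)$. Hence $F_L$ is regular and $r_{2h}(\infty)=(2h-1)!!\,(-1/2)^h$.

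Apply $\mathsf B$ a total of $n$ times. In the expansion of $\kappa_j$, the term $r_j$ is multiplied by $(j+1)^{-n}$. Every other term is multiplied by $\prod_l(j_l+1)^{-n}$ for a nontrivial partition $j=\sum_lj_l$, and $\prod_l(j_l+1)>j+1$. For large $n$, therefore, $\kappa_{2h}(\infty)$ has sign $(-1)^h$.

*Step 3: $e=0$.* For $0<\lambda<1$,

$$|x|^{2\lambda}=c_\lambda\int_0^\infty(1-\cos tx)\,t^{-1-2\lambda}dt,\qquad c_\lambda/\lambda\to2\ \text{ as }\lambda\to0.$$

Apply this to $F_L$ with $L=h+\ell$. By Fubini's theorem, (F2) and dominated convergence,

$$r_{2h}'(0)=-2(2h-1)!!\int_0^\infty\mathrm{Re}\Big\{\frac{(\mathrm it)^h}{(1+t^2)^{h+1/2}(1+\mathrm it)^\ell}\Big\}\frac{dt}t.$$

With $t=\tan\theta$, the integral becomes

$$I_\ell=\int_0^{\pi/2}\sin^{h-1}\theta\,\cos^{h+\ell}\theta\,\cos(h\pi/2-\ell\theta)\,d\theta.$$

For odd $h$, the last factor is $\sin(h\pi/2)\sin(\ell\theta)$. So $I_1$ and $I_{-1}$ have opposite signs.

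For even $h$, the last factor is $\cos(h\pi/2)\cos(\ell\theta)$, and we compare $\ell=0$ with $\ell=4$. Under the weight for $\ell=4$, the variable $\sin^2\theta$ is $\mathrm{Beta}\{h/2,(h+5)/2\}$. The mean of $\cos4\theta=1-8\sin^2\theta\cos^2\theta$ is therefore

$$1-\frac{8h(h+5)}{(2h+5)(2h+7)}=\frac{35-16h-4h^2}{(2h+5)(2h+7)}<0\qquad(h\ge2).$$

So $I_0$ and $I_4$ have opposite signs. Applying $\mathsf A_1$ and (5) completes the proof. ∎

### S.3 Proof of Theorem 2

For even $i$ with $2\le i\le K$, consider the following statement.

> $(\mathrm P_i)$ For every even $j\in[i,K]$, every $e\in\{0,\infty\}$ and every $\sigma\in\{-1,1\}$, some regular form of order at least $i$ satisfies $\sigma\bar\kappa_j(e)>0$.

Lemma 2 is $(\mathrm P_2)$. Statement $(\mathrm P_K)$ gives a form with $r_1=\cdots=r_{K-1}\equiv0$ and $r_K\not\equiv0$, which proves the theorem by (F3). So we assume $(\mathrm P_i)$ with $i<K$ and prove $(\mathrm P_{i+2})$.

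All operations below preserve regularity and order at least $i$. We omit the positive factors $\|\mathbf a\|^{-j}$ of Lemma 1(b), which affect neither signs nor zeros.

*Step 1: a multiplier.* Let $N$ be a positive multiple of $i$. Let $\mathsf T_N$ be the composition of the thinnings with $\varphi=b^N$ and $\alpha=i,2i,\ldots,N^2-i$. It multiplies $r_j$ by

$$\prod_\alpha\frac{\alpha+N\lambda}{\alpha+j+N\lambda}.$$

This factor is positive at $0$ and equals $1$ at $\infty$. Hence $\mathsf T_N$ preserves the sign of every $\bar\kappa_j(0)$, by (5), and leaves every $\bar\kappa_j(\infty)$ unchanged.

For $j=i$ the product telescopes. So on forms of order at least $i$, the operation $\mathsf T_N$ multiplies $\kappa_i$ by

$$\omega_N(\lambda)=\frac{i/N+\lambda}{N+\lambda}.$$

This function is positive and strictly increasing on $[0,\infty]$.

*Step 2: correctors.* We construct regular forms $H^+$ and $H^-$ of order at least $i$ with $\pm\bar\kappa_i^{H^\pm}>0$ on all of $[0,\infty]$.

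By $(\mathrm P_i)$ and continuity, there is a form $A$ with $\bar\kappa_i^A>0$ on $[0,2\delta]$ for some $\delta>0$. There is also a form $C$ with $\bar\kappa_i^C(\infty)>0$. Replacing $C$ by a large power, we may assume $\bar\kappa_i^C>0$ on $[\delta/2,\infty]$.

Fix $N$. A weighted product of $A$ and $\mathsf T_N^nC$ has

$$\bar\kappa_i(\lambda)=\bar\kappa_i^A(\lambda)+\{\omega_N(\lambda)/\omega_N(\delta)\}^n\,\bar\kappa_i^C(\lambda).$$

As $n\to\infty$, the second term tends uniformly to $0$ on $[0,\delta/2]$ and uniformly to $+\infty$ on $[2\delta,\infty]$. Both terms are positive in between. A large $n$ therefore gives $H^+$. Reversing the signs gives $H^-$.

*Step 3: making the leading cumulant positive.* Fix an even $j\in[i+2,K]$, together with $e$ and $\sigma$. By $(\mathrm P_i)$, choose $G$ with $\sigma\bar\kappa_j^G(e)>0$. By compactness, there is $c>0$ with $\bar\kappa_i^G+c\bar\kappa_i^{H^+}>0$ on $[0,\infty]$.

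Take the product of $G$, with weight $1$, and $n$ copies of $H^+$, each with weight $(c/n)^{1/i}$. Its $i$-th cumulant is $\kappa_i^G+c\kappa_i^{H^+}$. Its value of $\bar\kappa_j(e)$ differs from that of $G$ by $O(n^{1-j/i})$, which tends to zero. We may therefore assume

$$\bar\kappa_i^G>0\ \text{ on }[0,\infty],\qquad\sigma\bar\kappa_j^G(e)>0.$$

*Step 4: exact cancellation.* The rational function $R=-\bar\kappa_i^{H^-}/\bar\kappa_i^G$ is finite and positive on $[0,\infty]$. By continuity on the real projective line, for large $N$ it is finite and positive on the arc

$$\{\lambda\ge-i/N\}\cup\{\infty\}\cup\{\lambda\le-N\}.$$

The Möbius map $\omega_N$ takes this arc onto $[0,\infty]$. Hence $R=P(\omega_N)/Q(\omega_N)$ for real polynomials $P$ and $Q$ that are positive on $[0,\infty)$.

By Pólya's theorem, a real polynomial in $x$ that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by any sufficiently high power of $1+x$. Multiply $P$ and $Q$ by the same power. We may then write $P=\sum_lp_lx^l$ and $Q=\sum_lq_lx^l$ with $p_l,q_l\ge0$, and

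$$P(\omega_N)\,\kappa_i^G+Q(\omega_N)\,\kappa_i^{H^-}\equiv0.\tag{S4}$$

Now take the product of the following forms:

- $\mathsf T_N^lG$ with weight $p_l^{1/i}$, for each $l$ with $p_l>0$;
- $n$ copies of $\mathsf T_N^lH^-$ with weight $(q_l/n)^{1/i}$, for each $l$ with $q_l>0$.

Its $i$-th cumulant is the left side of (S4), and its odd cumulants up to order $K$ vanish. So it has order at least $i+2$. Moreover,

$$\bar\kappa_j(e)=\sum_lp_l^{j/i}\,\bar\kappa_j^{\mathsf T_N^lG}(e)+O(n^{1-j/i}).$$

By Step 1, every term with $p_l>0$ has sign $\sigma$. A large $n$ proves $(\mathrm P_{i+2})$. ∎

### S.4 Proof of Theorem 3

Take $F$ from Theorem 2 with $K>k$, and let $D=\deg F$. The form $F$ depends on $z$, because $r_K\not\equiv0$. Adding unused variables if necessary, we assume $\mathbf w\in\mathbb R^{2m}=\mathbb C^m$ with $m\ge2$.

*Step 1: radial mixed moments vanish.* We claim that

$$\mathrm E\{\mathrm{He}_j(Z)\|\mathbf W\|^{2l}F^\lambda\}=0\qquad(j\ge1,\ \ j+2l\le k,\ \ \lambda\ge0).\tag{S5}$$

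Let $\rho^2=Z^2+\|\mathbf W\|^2$ and $\nu=2m+1+D\lambda$. By homogeneity, under the tilted law $\rho^2\sim\chi^2_\nu$ is independent of $Z/\rho$. Therefore

$$\mathrm E_\lambda(Z^a\rho^{2b})=\mathrm E_\lambda(Z^a)\prod_{c=0}^{b-1}(\nu+a+2c).$$

By beta–gamma independence, the same formula holds for $Z_*$ and $\rho_*^2=Z_*^2+V_*$, where $Z_*\sim N(0,1)$ and $V_*\sim\chi^2_{\nu-1}$ are independent. Also $\mathrm E_\lambda Z^a=\mathrm EZ_*^a$ for $a\le k$. Expanding $\|\mathbf W\|^{2l}=(\rho^2-Z^2)^l$ gives

$$\mathrm E_\lambda\{\mathrm{He}_j(Z)\|\mathbf W\|^{2l}\}=\mathrm E\{\mathrm{He}_j(Z_*)V_*^l\}=0.$$

*Step 2: a rational random rotation.* We construct a unitary matrix $\mathbf U(\boldsymbol\xi)$ and a nonzero nonnegative polynomial $P(\boldsymbol\xi)$, with $\boldsymbol\xi$ standard normal, that have three properties.

1. The entries of $P\mathbf U$ are polynomials in $\boldsymbol\xi$.
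2. $P$ is independent of $\mathbf U$.
3. For every polynomial $q$ on $\mathbb R^{2m}$ with $\deg q\le k$, the average $\mathrm Eq(\mathbf U^{-1}\mathbf w)$ is a linear combination of the functions $\|\mathbf w\|^{2l}$ with $2l\le\deg q$.

Every such $q$ is a sum of terms $\|\mathbf w\|^{2l}h$, where $h\in\mathcal H^{a,b}$ and $2l+a+b\le\deg q$. Here $\mathcal H^{a,b}$ is the space of harmonic polynomials of bidegree $(a,b)$, which is irreducible under the unitary group (Rudin, 1980, Chapter 12). It suffices to annihilate each $\mathcal H^{a,b}$ with $1\le a+b\le k$.

For a complex normal $\zeta$, the phase $\zeta^2/|\zeta|^2$ is uniform and independent of $|\zeta|^2$. Averaging over it annihilates $\mathcal H^{a,b}$ when $a\ne b$.

For $a\ge1$, the character of $\mathcal H^{a,a}$ is real, because this space is closed under conjugation. It is positive at the identity and has Haar mean zero. The unitary group is connected, so the character vanishes at some matrix $\boldsymbol\Lambda_a$, which we may take diagonal. By Schur's lemma, averaging over $\mathbf V\boldsymbol\Lambda_a\mathbf V^*$, with $\mathbf V$ Haar distributed, annihilates $\mathcal H^{a,a}$.

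Obtain $\mathbf V$ from the QR decomposition $\mathbf G=\mathbf V\mathbf R$ of a square complex normal matrix, where $\mathbf R$ has positive diagonal. Then $\mathbf V$ and $\mathbf R$ are independent. Let $\mathbf G_l$ consist of the first $l$ columns of $\mathbf G$. The matrix $\mathbf V\boldsymbol\Lambda_a\mathbf V^*$ is a fixed linear combination of the projections $\mathbf G_l(\mathbf G_l^*\mathbf G_l)^{-1}\mathbf G_l^*$. Its denominators are cleared by $\prod_l\det(\mathbf G_l^*\mathbf G_l)$, which depends only on $\mathbf R$.

Let $\mathbf U$ be the product of the phase and independent matrices of this kind for $1\le a\le k/2$. Let $P$ be the product of their denominators. Each averaging operator preserves every $\mathcal H^{a,b}$, so properties 1–3 hold.

*Step 3: all mixed moments vanish.* Take $k$ independent copies $(\boldsymbol\xi_l,\mathbf U_l,P_l)$ and an independent standard normal $\mathbf g\in\mathbb R^{2m}$. Define the polynomial

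$$f^{(0)}=(P_1\cdots P_k)^DF(Z,\mathbf W),\qquad\mathbf W=\mathbf U_1\cdots\mathbf U_k\,\mathbf g.$$

The pair $(Z,\mathbf W)$ is standard normal and independent of $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_k$. In particular, $f^{(0)}$ depends on $Z$.

Consider $h=\mathrm{He}_j(Z)\,q(\mathbf g)\prod_lq_l(\boldsymbol\xi_l)$, where $q$ and the $q_l$ are monomials, $j\ge1$, and the total degree is at most $k$. The $k$ monomials $q_l$ have total degree at most $k-1$. So one of them, say $q_{l_0}$, is constant.

In $\mathrm E\{h\,(f^{(0)})^\lambda\}$, substitute $\mathbf g=\mathbf U_k^{-1}\cdots\mathbf U_1^{-1}\mathbf W$. Condition on $Z$, $\mathbf W$, $P_{l_0}$ and the $\boldsymbol\xi_l$ with $l\ne l_0$. By properties 2 and 3, averaging over $\mathbf U_{l_0}$ replaces $q(\mathbf g)$ by a combination of the $\|\mathbf W\|^{2l}$ with $2l\le k-j$. Its coefficients depend only on the other $\boldsymbol\xi_l$.

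The expectation is therefore zero by (S5). By (F3) and (3), $Z$ is invisible to order $k$ for the response $f^{(0)}$.

*Step 4: the variance bound.* Let $\mathbf v$ collect the variables of $f^{(0)}$ other than $Z$. Since $f^{(0)}$ depends on $Z$,

$$\gamma=\mathrm{Var}\{\mathrm E(f^{(0)}\mid\mathbf v)\}/\mathrm{Var}(f^{(0)})<1.$$

Choose $J\ge1$ with $\gamma^J\le\eta$. Let $f^{(1)}(Z_1,\ldots,Z_J,\bar{\mathbf v})$ be the product of $J$ independent copies of $f^{(0)}-\mathrm Ef^{(0)}$, where $\bar{\mathbf v}$ collects the copies of $\mathbf v$.

Given the $J$ factors, the conditional mean of a Hermite product factorizes over the copies. So each $Z_l$ is invisible to order $k$. By independence, $\mathrm Ef^{(1)}=0$ and

$$\mathrm{Var}\{\mathrm E(f^{(1)}\mid\bar{\mathbf v})\}=\gamma^J\,\mathrm{Var}(f^{(1)}).\tag{S6}$$

*Step 5: the dimension bound.* Take new independent standard normal variables $\mathbf x\in\mathbb R^N$ and $\mathbf M=(M_{ab})_{a\le b\le N}$. Put

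$$Z_1'=\frac{\sum_aM_{aa}x_a^2+\sqrt2\sum_{a<b}M_{ab}x_ax_b}{\|\mathbf x\|^2},\qquad f=\|\mathbf x\|^{2\deg f^{(1)}}f^{(1)}(Z_1',Z_2,\ldots,Z_J,\bar{\mathbf v}).$$

Then $f$ is a polynomial. Given $\mathbf x$, the variable $Z_1'$ is a linear function of $\mathbf M$ with a unit coefficient vector. So it is standard normal and independent of $\mathbf x$.

By (F1), $\mathrm E\{\mathrm{He}_\alpha(\mathbf M)\mid\mathbf x,Z_1'\}$ is a function of $\mathbf x$ times $\mathrm{He}_{|\alpha|}(Z_1')$. Consider a Hermite product of total degree at most $k$ that involves $\mathbf M$ or one of $Z_2,\ldots,Z_J$. By Step 4, it has zero conditional mean given $(\mathbf x,f^{(1)})$, and hence given $Y$.

Thus $\mathcal S_k$ lies in the coordinate space of $(\mathbf x,\bar{\mathbf v})$, and $\dim\mathcal S_k\le N+\dim\bar{\mathbf v}$. Multiplication by the independent power of $\|\mathbf x\|$ scales both variances in (S6) equally. This proves the variance bound for $f$.

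Finally, let $\mathbf u\ne\mathbf 0$ lie in the coordinate space of $\mathbf M$. Then $\partial_{\mathbf u}f$ is the product of a power of $\|\mathbf x\|^2$, a nonzero quadratic form in $\mathbf x$, and $\partial_1f^{(1)}(Z_1',\ldots)$. Each factor is almost surely nonzero. So this coordinate space meets $\mathcal S_{Y|\mathbf X}^\perp$ only at zero, and $\dim\mathcal S_{Y|\mathbf X}\ge N(N+1)/2$. Taking $N$ large completes the proof. ∎

### S.5 Proof of Theorem 4

Let $D'\ge1$ be the largest $l$ with $\mathrm EA_l^2>0$. Then $\mathrm E(Y^2\mid Z)$ is a polynomial of degree exactly $2D'$. So $\mathrm E\{\mathrm{He}_{2D'}(Z)Y^2\}\ne0$, and the exponent is at most $2D$.

For attainment, associate with each polynomial $B$ of degree at most $D$ a vector $\mathbf v(B)\in\mathbb R^{2D-1}$:

$$v_j(B)=\mathrm E\{\mathrm{He}_j(Z)B(Z)\}\quad(j\le D),\qquad v_j(B)=\mathrm E\{\mathrm{He}_j(Z)B(Z)^2\}\quad(D<j<2D).$$

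We claim that these vectors generate $\mathbb R^{2D-1}$ as a convex cone. Otherwise some $\mathbf a\ne\mathbf 0$ satisfies $\mathbf a^\top\mathbf v(B)\ge0$ for all $B$. Replacing $B$ by $\pm\delta B$ and letting $\delta\to0$ gives $a_j=0$ for $j\le D$.

Put $q=\sum_ja_j\mathrm{He}_j$ and $\mu_l=\mathrm E\{q(Z)Z^l\}$. The Hankel matrix $(\mu_{a+b})_{0\le a,b\le D}$ is then positive semidefinite, and $\mu_0=0$. A zero diagonal entry forces its row to vanish. For $1\le a\le D-1$, the entry $\mu_{2a}$ appears in row $a-1$. By induction, rows $0,\ldots,D-1$ vanish, so $\mu_l=0$ for $l<2D$. Hence $q=0$, a contradiction.

Write each of the positive and negative coordinate vectors as a positive combination of the $\mathbf v(B)$, and add these expressions. This gives polynomials $B_1,\ldots,B_m$ whose vectors span $\mathbb R^{2D-1}$, and a strictly positive probability vector $\boldsymbol\pi$ with $\sum_l\pi_l\mathbf v(B_l)=\mathbf 0$.

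Define the matrix $\boldsymbol\Psi(t)$ by dividing $\mathrm E\{\mathrm{He}_j(Z)e^{\mathrm itB_l(Z)}\}$ by $\mathrm it$ when $j\le D$, and by $(\mathrm it)^2/2$ when $j>D$. It is smooth, satisfies $\boldsymbol\Psi(-t)=\overline{\boldsymbol\Psi(t)}$, and has columns $\mathbf v(B_l)$ at $t=0$. So it has full row rank near zero.

Let $\chi$ be a smooth, real, even cutoff supported in that neighborhood, with $\chi(0)=1$. Set

$$\mathbf w(t)=\chi(t)\{\mathbf I-\boldsymbol\Psi^*(\boldsymbol\Psi\boldsymbol\Psi^*)^{-1}\boldsymbol\Psi\}\boldsymbol\pi.$$

Then $\boldsymbol\Psi\mathbf w\equiv\mathbf 0$ and $\mathbf w(0)=\boldsymbol\pi$. Each coordinate can be written $w_l(t)=\int e^{\mathrm itx}a_l(x)\,dx$ for a real Schwartz function $a_l$.

Let $g_\tau$ be the probability density proportional to $(1+x^2/\tau^2)^{-2}$. For fixed $y$, the ratio $g_\tau(x-y)/g_\tau(x)$ tends to $1$ uniformly in $x$ as $\tau\to\infty$. For $\tau\ge1$ it is at most $4(1+y^2)^2$. By dominated convergence, $(a_l*g_\tau)/g_\tau\to\pi_l>0$ uniformly.

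So for large $\tau$, the functions $a_l*g_\tau$ are positive and have total mass one. They define a joint law of a label $L$ and an error $\varepsilon$ with finite variance. Take $(L,\varepsilon)$ independent of $Z$, and put $Y=B_L(Z)+\varepsilon$. For $1\le j<2D$ and all $t$,

$$\mathrm E\{\mathrm{He}_j(Z)e^{\mathrm itY}\}=\widehat g_\tau(t)\sum_lw_l(t)\,\mathrm E\{\mathrm{He}_j(Z)e^{\mathrm itB_l(Z)}\}=0,$$

where $\widehat g_\tau$ is the characteristic function of $g_\tau$. The $B_l$ are not all constant, because their vectors span. The exponent is therefore exactly $2D$. ∎

### S.6 Proof of Proposition 1

Put $\zeta_j=\mathrm E\{\mathrm{He}_j(Z)\mid Y\}/\sqrt{j!}$. Then $\mathrm E\zeta_j^2\le1$, and $\zeta_j=0$ for $1\le j<K$. The responses are independent of $\boldsymbol\beta$ and have the same law under $\mathbb P$ and $\mathbb Q$.

Expand $T$ in orthonormal Hermite products of the predictors. By (F1) and the Cauchy–Schwarz inequality,

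$$(\mathrm E_{\mathbb P}T-\mathrm E_{\mathbb Q}T)^2\le\mathrm{Var}_{\mathbb Q}(T)\sum_{j=K}^\Delta c_j\,\mathrm E(\boldsymbol\beta^\top\boldsymbol\beta')^j.$$

Here $\boldsymbol\beta'$ is an independent copy of $\boldsymbol\beta$, and $c_j$ is the coefficient of $x^j$ in $(1+\sum_{l\ge K}x^l\,\mathrm E\zeta_l^2)^n$. Counting compositions of $j$ gives

$$c_j\le\sum_{1\le r\le j/K}n^r\binom{j-1}{r-1}\le2^jn^{j/K}.$$

Let $O$ be the size of the overlap between the two supports. Its $r$-th factorial moment is at most $(s^2/p)^r\le1$. So $\mathrm EO^j$ is at most the $j$-th Bell number, which is at most $j^j$. Since $|\boldsymbol\beta^\top\boldsymbol\beta'|\le O/s$, the sum above is at most

$$\sum_{j\ge K}(2\Delta n^{1/K}/s)^j\le2n(2\Delta/s)^K.\qquad∎$$
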